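\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\begin{center}
{\bf\sffamily\LARGE The Cost of Constant Space\\[2pt] for Sparseness-Enforcing Projections}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
{\bf Abstract.}
We prove that projecting a read-only vector of $n$ integers with $\Theta(\log n)$ bits onto a level set of Hoyer's sparseness measure takes $\Omega(n\log^{1/7}n)$ time for every deterministic algorithm with a constant number of words of memory.
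Linear time requires $\Omega(\log^2n)$ bits.
Neither the arithmetic nor the order of access to the input is restricted, and the same bounds hold for projections onto simplexes.
The method also applies to a single output bit.
It separates the analogues of $\mathrm{P}$ and $\mathrm{NP}\cap\mathrm{coNP}$ for general multiway branching programs of any length from $n$ to $o(n\log^{1/5}n)$, and it gives a length hierarchy that is tight up to a constant factor.
\end{abstract}

\section{Introduction}
Explicit sparseness constraints are often stated with the measure of Hoyer~\cite{Hoyer},
\[
  \sigma(x):=\frac{\sqrt n-\norm{x}_1/\norm{x}_2}{\sqrt n-1}.
\]
Projected gradient methods then have to compute, in every iteration, a nearest point in
\[
  D_\kappa:=\bigl\{p\in\R^n_{\ge0}\bigm|\norm{p}_1=\sqrt\kappa\text{ and }\norm{p}_2=1\bigr\},
\]
where $\kappa$ fixes the sparseness degree.
Building on~\cite{Potluru,LiuYe}, Thom and Palm~\cite{ThomPalm} reduced this task to finding the zero of a monotone function that can be evaluated in one scan of the input.
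They concluded that linear time and constant space suffice.
Their bound on the number of scans treats the machine precision as a constant, see also~\cite{ThomRappPalm}.
For $w$-bit integers, bisection takes $O(w)$ scans, and $n$ distinct entries already require $w\ge\log n$.
This leaves open whether any algorithm achieves linear time and constant space on the usual word RAM.

The closest lower bounds concern the median.
They hold for multipass algorithms~\cite{CJP}, for comparison-based algorithms~\cite{Chan}, and for algorithms whose order of access does not depend on the data~\cite{BLP}.
For unrestricted algorithms, superlinear bounds are known for other problems, such as element distinctness~\cite{Ajtai,BJS,BSSV}.
Beame, Liew and P\u{a}tra\c{s}cu~\cite{BLP} pointed out that these methods also apply to nondeterministic programs.
They therefore cannot succeed when a guessed answer can be checked in one scan, as is the case for the projection.
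The analogues of $\mathrm P$ and $\mathrm{NP}\cap\mathrm{coNP}$ were separated for read-once branching programs in~\cite{JRSW} and for oblivious ones in~\cite{BLP}, where the question was left open even for programs that read each entry twice.

In this work, we answer the question about projections in the negative for deterministic algorithms, with a lower bound that exceeds linear time by a power of $\log n$.
We first analyze a pointer problem on a tree, then encode this problem as a projection, and finally reduce its output to one bit, which yields the separation for general branching programs.

Several ingredients are borrowed.
Grouping positions by the time segments that read them follows~\cite{Ajtai,BJS,BSSV}, and Lemma~\ref{lem:regular} is in the spirit of~\cite{BorodinCook}.
Advancing one pointer per round goes back to~\cite{NW}, running several continuations side by side appears in~\cite{VW}, and we use dependent random choice~\cite{FS}.
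Pointer chasing was encoded by convex curves in~\cite{AKZ}.
The new ingredient is a minimality rule under which the entries modified in earlier rounds can be recovered from the remaining input.
Because of it, every round costs the same amount of information, and only one continuation has to be kept.

\section{Notation and Prerequisites}
Logarithms are binary, and $e\in\R^n$ is the all-ones vector.

\begin{definition}
A \emph{program} with $T$ steps and $S$ bits has $2^S$ states, one of them initial.
In each step it reads one input position, chosen as a function of the step number and the state.
The next state is an arbitrary function of these two and of the content read.
The output is a function of the final state.
\end{definition}

Computation between reads is free.
The definition thus covers deterministic word RAM algorithms with read-only input, as well as multiway branching programs with $2^S$ nodes and length $T$.
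Shorter runs are padded with idle reads.
We only ask for the number of non-zero entries of the projection.
An algorithm that emits the projection entry by entry provides this number with one more counter, and one that finds the threshold $\alpha$ of the following remark provides it with one more scan.

\begin{remark}[cf.~\cite{Potluru,ThomPalm}]\label{rem:threshold}
Let $y:=\max(x-\alpha e,0)\neq0$ satisfy $\norm{y}_1^2=\kappa\norm{y}_2^2$.
Then $y/\norm{y}_2$ is the unique projection of $x$ onto $D_\kappa$.
\end{remark}
\begin{proof}
All points of $D_\kappa$ have the same Euclidean norm, so the projections are the maximizers of $\langle x,p\rangle$.
For $p\in D_\kappa$ we have
$\langle x,p\rangle-\alpha\sqrt\kappa=\langle x-\alpha e,p\rangle\le\langle y,p\rangle\le\norm{y}_2$.
Equality holds throughout exactly for $p=y/\norm{y}_2$, which lies in $D_\kappa$.
\end{proof}

\section{A Pointer Problem with Scattered Shares}\label{sec:pointer}
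Fix integers $k\ge1$ and $S\ge\log n$ with
\begin{equation}\label{eq:regime}
  k^5S\le c_0\log^2n,
\end{equation}
where $c_0>0$ is a sufficiently small absolute constant.
This forces $n$ to be large, $k\le\log^{1/5}n$ and $S\le\log^2n$.
Define
\begin{gather*}
  L:=8k,\qquad h:=\lceil\sqrt{kS}\,\rceil,\qquad m:=16^h,\qquad b:=2^{22(L+1)h},\qquad R:=b/m,\\
  \Lambda:=b^{L+1},\qquad r:=L\lceil\log n\rceil^5,\qquad E:=21(L+1)h^2.
\end{gather*}
Then $\log\Lambda=O(k^{5/2}S^{1/2})$, $E=O(k^2S)$, $h\ge\sqrt{k\log n}$ and $\log r=O(\log\log n)$.
For small $c_0$ we therefore have
\begin{equation}\label{eq:facts}
  \Lambda\le n,\quad E\le\tfrac12\log^2n,\quad (r+1)^{4k}\le2^{h-1},\quad 32(L+1)k^2\le r<n,
\end{equation}
and $2^h$ exceeds every fixed power of $\log n$ that occurs below.

Consider the tree whose nodes are the words over $\{0,\dots,b-1\}$ of length at most $L+1$.
It has $\Lambda$ leaves.
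Let $\F$ be the field with $2\Lambda$ elements.

\begin{definition}
An \emph{input} $u$ has $n$ positions.
Each holds a \emph{tag} from $\F$ and possibly a \emph{share}, which consists of an inner node and a value in $\{0,\dots,b-1\}$.
Let $f_u(v)$ be the sum modulo $b$ of the values of all shares of the node $v$.
Starting at the root and always moving from $v$ to its child $(v,f_u(v))$, we reach a leaf $z(u)$.
The input is \emph{balanced} if every inner node has exactly $m$ shares and all values are less than $R$.
\end{definition}

A balanced input has at most $\Lambda$ shares, and its sums need no reduction modulo $b$.
The tags play no role before Section~\ref{sec:bit}.
A \emph{placement} assigns distinct positions to $m$ shares of every inner node.
Given a placement, a random input has independent uniform tags and independent uniform values in $\{0,\dots,R-1\}$.

Fix a program with $kn$ steps and $S$ bits.
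Divide its steps into $r$ consecutive \emph{segments} of length at most $2kn/r$, and group these into $L$ \emph{phases} of $r/L$ segments.
A phase reads at most $n/4$ positions.
We first choose a placement whose shares the program cannot locate.

\begin{definition}
A \emph{trial} consists of a segment, a state, and new contents for at most $(L+1)h$ positions.
It is executed on $u$ by running the segment from that state on the modified input.
We call $u$ \emph{regular} if, whenever at most $3hr$ trials together leave at least $8^{-h}n$ positions unread, these positions contain a share of every inner node.
\end{definition}

\begin{lemma}\label{lem:regular}
There is a placement for which a random input is irregular with probability at most $2^{-E-2}$.
\end{lemma}
\begin{proof}
Fix the values and tags, a list of trials, and an inner node $v$.
Complete the shares with blanks to $n$ distinguishable objects and place them uniformly at random.
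Execute the trials, revealing the object at a position when that position is first read, and afterwards reveal the remaining positions.
The objects appear in uniformly random order.
If at least $8^{-h}n$ positions stay unread and contain no share of $v$, then none of the $m$ shares of $v$ is among the last $\lceil8^{-h}n\rceil$ objects.
This has probability at most $(1-8^{-h})^m\le\exp(-2^h)$.

A position has $n^{O(1)}$ possible contents, so there are at most $\exp(\log^{O(1)}n)$ pairs of a list and a node.
The union bound gives probability at most $2^{-E-2}$, and averaging yields a placement.
\end{proof}

From now on this placement is fixed, and we identify shares with their positions.

\section{Keeping the Pointer Undetermined}
For each $t$ we will find a few shares whose values can redirect the pointer at depth $t$ without changing the state after $t$ phases.
The following notion records them, together with the shares used in earlier rounds.

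\begin{definition}
A \emph{frame} of height $t\le L$ consists of a node $v=(q_0,\dots,q_{t-1})$ and, for each $s\in\{0,\dots,t\}$, of
\begin{itemize}
\item a set $O_s$ of at most $h$ shares of nodes of depth $s$, and
\item a set $J_s$ of at most $4k$ segments from the first $s$ phases, each with a prescribed entry state and exit state.
\end{itemize}
Write $v_s$ for the ancestor of $v$ at depth $s$.
An input \emph{passes test $s$} if each segment of $J_s$, started in its entry state, reads no position of $O_{s+1}\cup\dots\cup O_t$ and ends in its exit state.
An input $u$ \emph{fits} the frame if the following hold.
\begin{enumerate}
\item[(F1)] For each $s<t$, it passes test $s$ and has $f_u(v_s)=q_s$.
Moreover, given the rest of $u$, its values on $O_s$ are the lexicographically smallest with these two properties.
\item[(F2)] In the run of the program on $u$, the segments of $J_t$ are entered and left in the prescribed states, and no other segment of the first $t$ phases reads a position of $O_t$.
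\end{enumerate}
The \emph{context} of $u$ consists of all its tags and all its values outside $O_0\cup\dots\cup O_t$.
\end{definition}

\begin{lemma}\label{lem:frames}
\textup{(a)} Two fitting inputs with the same context differ only in values on $O_t$.

\textup{(b)} Let $u$ fit, and let $u'$ differ from $u$ only in values on $O_t$.
Then $u'$ fits if and only if it passes test $t$.
In this case both runs are in the same state at every segment boundary of the first $t$ phases, and the segments of these phases outside $J_t$ read the same positions.
\end{lemma}
\begin{proof}
For $s<t$, the two properties in (F1) do not depend on the values on $O_{s+1}\cup\dots\cup O_t$.
Indeed, these are not shares of $v_s$, and test $s$ fails as soon as it reads one of them.
Hence the context and the values on $O_0,\dots,O_{s-1}$ determine the values on $O_s$, which proves (a).
It also follows that $u'$ in (b) satisfies (F1).

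Clearly (F2) implies passing test $t$.
Conversely, let $u'$ pass this test, and compare the two runs segment by segment.
A segment outside $J_t$ that starts in the same state never sees a difference.
A segment in $J_t$ starts in its entry state and thus ends in its exit state in both runs.
This proves (F2) for $u'$ and the remaining claims.
\end{proof}

For a context $\xi$, let $Z(\xi)$ be the set of all values $f_u(v)$ of fitting inputs $u$ with context $\xi$.
For $q\in Z(\xi)$, let $u^q$ be the one among these inputs with $f_u(v)=q$ whose values on $O_t$ are lexicographically smallest.
The \emph{potential} of the frame is
\[
  \Phi:=\Ex_\xi\bigl(|Z(\xi)|/b\bigr)^h,
\]
where $\xi$ is uniformly random.
Call $\xi$ \emph{large} if $|Z(\xi)|\ge8^h$.
The other contexts contribute at most
\begin{equation}\label{eq:small}
  (8^h/b)^h=2^{3h^2-22(L+1)h^2}\le2^{-E-2}
\end{equation}
to the potential.

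\begin{lemma}\label{lem:induction}
For every $t\le L$ there is a frame of height $t$ with potential at least $2^{-21(t+1)h^2}$.
\end{lemma}
\begin{proof}
For $t=0$, let $O_0$ be one share of the root and let $J_0$ be empty.
Every input fits, so $|Z(\xi)|=R$ and $\Phi=m^{-h}=2^{-4h^2}$.

Now let a frame of height $t<L$ with the claimed potential $\Phi\ge2^{-E}$ be given.
We keep only the large contexts that belong to at least one regular input.
By Lemma~\ref{lem:regular} and~\eqref{eq:small}, they contribute at least $\Phi/2$.

\emph{Step 1: positions avoided by $h$ continuations.}
Fix a kept context $\xi$ and write $Z:=Z(\xi)$.
The \emph{pattern} of a position is the set of segments outside $J_t$ in the first $t$ phases that read it.
By Lemma~\ref{lem:frames}, it is the same for all inputs $u^q$.
Call a position \emph{free for $q$} if its pattern has at most $4k$ elements and, on $u^q$, it is read neither by the tests $0,\dots,t$ nor by phase $t+1$.
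The patterns exclude at most $n/4$ positions.
So does the phase, and so do the tests, because $8(L+1)k^2n/r\le n/4$.
Hence at least $n/4$ positions are free for each $q$.

Draw $p_1,\dots,p_h\in Z$ independently and uniformly.
By Jensen's inequality, the expected number of positions free for all of them is at least $4^{-h}n$.
This number is therefore at least $4^{-h}n/2$ with probability at least $4^{-h}/2$.
Two of the $p_i$ coincide with probability at most $h^28^{-h}\le4^{-h}/4$.
So there are at least $4^{-h-1}|Z|^h$ tuples with distinct entries and at least $4^{-h}n/2$ common free positions.

Fix such a tuple.
There are at most $(r+1)^{4k}\le2^{h-1}$ patterns of size at most $4k$, so at least $8^{-h}n$ of the common free positions have the same pattern $J'$.
They are left unread by the following runs on the inputs $u^{p_1},\dots,u^{p_h}$:
\begin{itemize}
\item the segments of the first $t$ phases outside $J_t\cup J'$, which are common to all these inputs,
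\item the tests $0,\dots,t$, which include the actual runs of the segments in $J_t$, and
\item the segments of phase $t+1$.
\end{itemize}
These are at most $3hr$ trials on a regular input with context $\xi$.
Thus, for each $i$, some share $c_i$ of the child $(v,p_i)$ is read by none of them.
Put $B:=\{c_1,\dots,c_h\}$.

\emph{Step 2: fixing a label.}
Give $\xi$ the label consisting of the tuple, the shares $c_1,\dots,c_h$, and the set $J'$ with the states in which its segments are entered and left.
These states are the same for all $u^{p_i}$.
Each kept context receives one label per tuple from Step~1.
The number of possible labels is at most $b^hm^h(r2^{2S}+1)^{4k}\le b^hm^h2^{12kS}$.
Consequently, the set $\Xi$ of contexts that carry some particular label has probability
\begin{equation}\label{eq:label}
  \Pr(\Xi)\ge4^{-h-1}m^{-h}2^{-12kS}\,\Phi/2.
\end{equation}

\emph{Step 3: choosing one continuation.}
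Write $\xi=(\eta,X)$, where $X\in\{0,\dots,R-1\}^h$ lists the values on $B$.
Let $N_i(\eta)$ be the number of different values of $X_i$ among the $X$ with $(\eta,X)\in\Xi$.
By the inequality of arithmetic and geometric means,
\[
  \frac1h\sum_{i=1}^hN_i(\eta)^h\ge\prod_{i=1}^hN_i(\eta)\ge\bigl|\{X\mid(\eta,X)\in\Xi\}\bigr|.
\]
Hence there is an index $i$ with $\Ex_\eta N_i(\eta)^h\ge R^h\Pr(\Xi)$.
Extend the frame by $q_t:=p_i$, $O_{t+1}:=B$ and $J_{t+1}:=J'$, with the states from the label.
The contexts of the new frame are the $\eta$.

For every $\xi\in\Xi$, the input $u^{p_i}$ belonging to $\xi$ fits the new frame.
It passes the new tests $0,\dots,t$ because the old ones do not read $B$.
Each new test is stricter than the old one, so the values on $O_s$ are still smallest.
For $s<t$ this follows from the old condition (F1), and for $s=t$ from the definition of $u^{p_i}$ and Lemma~\ref{lem:frames}(b).
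Condition (F2) holds by the choice of $B$ and of the label.

The set $B$ contains exactly one share of $(v,p_i)$.
The sum at this node is therefore $X_i$ plus a number determined by $\eta$, and fitting inputs with context $\eta$ attain at least $N_i(\eta)$ different sums.
By~\eqref{eq:label} and $kS\le h^2$, the new potential is at least
\[
  (R/b)^h\Pr(\Xi)\ge2^{-2h-3}\,m^{-2h}\,2^{-12h^2}\,\Phi\ge2^{-21h^2}\Phi.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:leaf}
Under~\eqref{eq:regime}, no program with $kn$ steps and $S$ bits computes $z(u)$ for all balanced inputs $u$.
\end{proposition}
\begin{proof}
The frame of height $L$ from Lemma~\ref{lem:induction} has potential at least $2^{-E}$, so by~\eqref{eq:small} it has a large context $\xi$.
The inputs $u^q$ with $q\in Z(\xi)$ have different leaves $(v,q)$.
By Lemma~\ref{lem:frames}, they all lead to the same final state.
\end{proof}

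\section{A Superlinear Time Bound for Projections}
We now encode the pointer problem as the search for a threshold.
Each share becomes two entries that move in opposite directions, so that it only affects thresholds between them.
Put $N:=4\Lambda$.

\begin{lemma}\label{lem:encoding}
There are an integer $\rho$ with $\log\rho=O(k^{7/2}S^{1/2})$ and a map from balanced inputs $u$ to vectors $x\in\{0,\dots,2\rho\}^{2n+2\Lambda}$ with the following properties.

\textup{(a)} Each entry of $x$ is constant or depends on one fixed position of $u$, and at most $N$ entries are non-zero.

\textup{(b)} For $g(\alpha):=\sum_i\max(x_i-\alpha,0)$ there are numbers $0\le\alpha^-<\alpha^+\le2\rho$ with $g(\alpha^-)\ge\rho+1$ and $g(\alpha^+)\le\rho-1$.

\textup{(c)} For $\alpha^-<\alpha<\alpha^+$, the number of entries greater than $\alpha$ is a fixed injective function of $z(u)$.
\end{lemma}
\begin{proof}
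Let $A:=16Nb$, let $a_s:=A^{L+1-s}$ for $-1\le s\le L$, and let $\rho:=a_{-1}/4$.
For a node $v=(q_0,\dots,q_{s-1})$ put $T_v:=\rho+\sum_{j<s}a_jq_j$.
Give $v$ an \emph{upper station} of level $T_v-a_{s-1}/4$ and a \emph{lower station} of level $T_v+a_{s-1}/4$.
If $v$ is an inner node, the levels of its children lie within $ba_s\le a_{s-1}/8$ of $T_v$, and the level intervals of different children are at least $a_s/2$ apart.
So the intervals are nested like the tree, and the stations of $v$ differ in level by at least $a_{s-1}/8$ from those of its descendants.
Any two levels differ by more than $N$.

We first treat the case that all values are zero, and write $g^0$ for the resulting function $g$.
Each station of an inner node receives $m$ equal entries, and each station of a leaf receives one.
These are at most $N$ entries in total.
Locate the upper station of the root, whose level is zero, at $2\rho$.
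Process the other stations by increasing level.
A station of level $\ell$ is located at the largest integer $\alpha$ for which the entries located so far give $g^0(\alpha)\ge\ell$.
Since the slope of $g^0$ is at most $N$ in absolute value, we obtain
\begin{equation}\label{eq:station}
  \ell\le g^0(\alpha)<\ell+N.
\end{equation}
The locations therefore decrease strictly, and later entries do not affect~\eqref{eq:station}.
They are non-negative because $g^0(0)\ge2\rho$ and no level exceeds $2\rho$.
By~\eqref{eq:station}, the stations of an inner node of depth $s$ are at distance more than $a_{s-1}/(8N)-1\ge Ra_s$ from those of its descendants.

Now let $u$ be any balanced input.
A share of value $j$ of a node $v$ of depth $s$ produces two entries: the upper location of $v$ minus $ja_s$, and the lower location of $v$ plus $ja_s$.
A position without a share produces two zeros, and the $2\Lambda$ entries of the leaves are constant.
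This gives (a).
The entries of $v$ stay between its two stations and do not reach the stations of its descendants.

Let $\alpha^-<\alpha^+$ be the locations of the stations of the leaf $z:=z(u)$, and let $\alpha\in[\alpha^-,\alpha^+]$.
For an inner node that is not an ancestor of $z$, both entries of a share lie on the same side of $\alpha$, so their joint contribution to $g(\alpha)$ does not depend on the value.
For an ancestor, only the upper entries contribute.
Hence $g(\alpha)=g^0(\alpha)-(T_z-\rho)$.
By~\eqref{eq:station}, $g(\alpha^-)\ge\rho+A/4$ and $g(\alpha^+)<\rho-A/4+N$, which proves (b).

For $\alpha^-<\alpha<\alpha^+$, the entries greater than $\alpha$ are those of the stations that precede the lower station of $z$.
Their number depends only on $z$ and increases strictly with it in lexicographic order, which proves (c).
Finally, $\log\rho=O(L\log\Lambda)$.
\end{proof}

This yields the main result.

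\begin{theorem}\label{thm:main}
There is a constant $c>0$ with the following property.
Let $n,w,k,S,\kappa$ be positive integers with $2\le\kappa\le n/2$, $S\ge\log n$,
\[
  k^5S\le c\log^2n\qquad\text{and}\qquad k^7S\le cw^2.
\]
Then no program with $kn$ steps and $S$ bits computes the number of non-zero entries of the projection onto $D_\kappa$ for all $x\in\{0,\dots,2^w-1\}^n$ whose projection is unique.
The same holds for the projection onto the simplex $\{p\in\R_{\ge0}^n\mid\norm{p}_1=\rho\}$ for a suitable integer $\rho<2^w$.
\end{theorem}
\begin{proof}
Consider the pointer problem with $n':=\lfloor n/8\rfloor$ positions and parameters $9k$ and $S$.
For small $c$, condition~\eqref{eq:regime} holds and $kn\le9kn'$.
Lemma~\ref{lem:encoding} maps its balanced inputs to vectors with at most $4n'\le n/2$ entries.

For the simplex, pad these vectors with zeros.
The projection is $\max(x-\alpha e,0)$ with $g(\alpha)=\rho$, see~\cite{LiuYe}.
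This $\alpha$ lies strictly between $\alpha^-$ and $\alpha^+$, so the number of non-zero entries determines the leaf.

For $D_\kappa$, let $H:=9N^2\rho^3$ and $\delta:=3N\rho^2$, so that $\delta^2=H\rho$ and $H-\delta>2\rho$.
Append the entries $H+\delta$ and $H-\delta$ and $\kappa-2$ copies of $H$, and pad with zeros.
Let $0\le\alpha\le2\rho$, and let $y:=\max(x-\alpha e,0)$ for the extended vector.
Let $g$ and $g_2$ be the sum and the sum of squares of the entries of $y$ that were not appended.
Then $\norm{y}_1=\kappa(H-\alpha)+g$ and $\norm{y}_2^2=\kappa(H-\alpha)^2+2\delta^2+g_2$, and therefore
\[
  \norm{y}_1^2-\kappa\norm{y}_2^2=2\kappa H(g-\rho)+\bigl(g^2-2\kappa\alpha g-\kappa g_2\bigr).
\]
Since $g\le2N\rho$ and $g_2\le4N\rho^2$, the last bracket is at most $12\kappa N^2\rho^2<2\kappa H$ in absolute value.
The left side is thus positive at $\alpha^-$ and negative at $\alpha^+$, and it vanishes strictly between them.
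By Remark~\ref{rem:threshold} the projection is unique, and by Lemma~\ref{lem:encoding}(c) the number of its non-zero entries determines the leaf.

In both cases the entries have $O(k^{7/2}S^{1/2})$ bits, which is at most $w$ for small $c$.
Each read of $x$ is simulated by one read of $u$.
A program for either projection would thus contradict Proposition~\ref{prop:leaf}.
\end{proof}

For $w=\Theta(\log n)$ and $S=O(\log n)$, the time must be $\Omega(n\log^{1/7}n)$.
Taking $k$ constant shows that linear time requires $\Omega(\log^2n)$ bits.
No extreme target is needed for this.
For example, $n=(10j+1)^2$ and $\kappa=(j+1)^2$ give exactly the sparseness degree $0.9$ used in the experiments of~\cite{ThomPalm}.

\section{A Single Output Bit}\label{sec:bit}
We return to the setting of Section~\ref{sec:pointer} and now make use of the tags $\tau_1,\dots,\tau_n$.
Fix an injective map $\gamma$ from the leaves to $\F\setminus\{0\}$ and a non-zero $\F_2$-linear map $\pi\colon\F\to\F_2$.
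For every input $u$, balanced or not, define
\[
  \beta(u):=\pi\Bigl(\sum_{p=1}^n\tau_p\,\gamma(z(u))^p\Bigr).
\]

\begin{theorem}\label{thm:bit}
Let $k\ge1$ and $S\ge\log n$ satisfy~\eqref{eq:regime}.
The Boolean function $\beta$, whose $n$ arguments have $O(\log n)$ bits each, has the following properties.

\textup{(a)} It can be computed with $8k+2$ scans and $O(\log n)$ bits.

\textup{(b)} Both $\beta$ and its complement can be computed nondeterministically with one scan and $O(\log n)$ bits.

\textup{(c)} No program with $kn$ steps and $S$ bits computes it.
\end{theorem}
\begin{proof}
(a) Follow one pointer per scan, and evaluate the polynomial in a final scan.
A leaf takes $\log\Lambda\le\log n$ bits.

(b) Guess the leaf.
In one scan, evaluate the polynomial and accumulate the sums of the $L+1$ ancestors of the guess, which together take $\log\Lambda$ bits.
Then check the guess against these sums.

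(c) Suppose that a program computes $\beta$, and take its frame of height $L$ from Lemma~\ref{lem:induction}.
By~\eqref{eq:small}, a random context is large with probability at least $\frac34\cdot2^{-E}$.
Put $K:=E+\lceil\log n\rceil+3$, so that $K\le\log^2n\le8^h$.
Form $\lfloor n/K\rfloor$ disjoint blocks of $K$ consecutive positions.

For each large context $\xi$, select $K$ elements $q$ of $Z(\xi)$.
On the corresponding inputs $u^q$, the tests $0,\dots,L$ read at most $8K(L+1)k^2n/r<\lfloor n/K\rfloor$ positions in total.
Hence they miss some block $I$.
Label $\xi$ with $I$ and with the output $o$ of the program, which by Lemma~\ref{lem:frames} is common to all fitting inputs with context $\xi$.

Let $\xi$ and $\xi'$ have the same label and differ only in the tags on $I$.
Let $u=u^q$ be one of the selected inputs for $\xi$, and let $u'$ be one for $\xi'$.
We show by induction on $s<L$ that they agree on $O_s$.
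On both inputs, test $s$ reads neither $I$ nor $O_{s+1}\cup\dots\cup O_L$.
So the values of either input on $O_s$ also have the two properties of (F1) within the other input, and minimality makes them equal.

Now replace the tags of $u$ by those of $\xi'$.
The resulting input differs from $u'$ only in values on $O_L$, and it passes test $L$ because this test does not read $I$ on $u$.
By Lemma~\ref{lem:frames}(b) it fits the frame, so the program outputs $o$ on it.
Its leaf is $(v,q)$.
Thus the tags of $\xi'$ satisfy
\[
  \pi\Bigl(\sum_{p=1}^n\tau_p\,\gamma(v,q)^p\Bigr)=o
\]
for all $K$ elements $q$ selected for $\xi$.
The matrix $(\gamma(v,q)^p)$ with $p\in I$ is a Vandermonde matrix with rows scaled by non-zero factors, so it is invertible.
The $K$ equations therefore hold for exactly a fraction $2^{-K}$ of the choices of tags on $I$.

It follows that each label is carried by at most a fraction $2^{-K}$ of all contexts.
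There are at most $2n$ labels, so a random context is large with probability at most $2n2^{-K}\le\frac14\cdot2^{-E}$.
This is a contradiction.
\end{proof}

For any $k=o(\log^{1/5}n)$ we can choose $S=\omega(\log n)$ in~\eqref{eq:regime}.
Deterministic multiway branching programs of length $kn$ for $\beta$ then have superpolynomial size, whereas nondeterministic read-once programs of polynomial size exist for $\beta$ and for its complement.
This extends the separation of~\cite{BLP} from oblivious to general programs, and in particular to programs that read each entry twice.
By (a), increasing the length from $kn$ to $(8k+2)n$ strictly increases the power of programs of polynomial size throughout this range.

\section{Conclusion}
We have shown that the number of scans in constant-space projection algorithms reflects a cost of the problem itself.
Once the precision grows like $\log n$, no deterministic method attains linear time, whatever its arithmetic and its order of access.
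The proof applies to answers that can be verified in one scan, which the earlier methods for general branching programs do not reach.

Three questions remain open here.
The exponent $1/7$ is far from the exponent $1$ attained by bisection, and the argument stops at $\log^2n$ bits of memory.
The hard inputs it finds may be rare, so it does not cover randomized algorithms.
Finally, it needs single entries that can move the threshold far, so it does not settle the conjecture of~\cite{BLP} on the ordinary median.

\end{document}
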